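# The Price of Locality in Time for Compositional Survival Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal changes in a survival treatment effect can be estimated by fitting each time separately, by pooling nearby times, or by fitting the whole trajectory. Existing comparisons of these strategies rest on upper bounds. We study all estimators whose value at time $t$ uses only the follow-up within distance $w$ of $t$. The model is the composite–temporal class of Ghosal et al. (2026), with uniform covariates, bounded event and censoring densities, known treatment and censoring mechanisms, and $J$ equally spaced times. Let $\phi_n$ be the fixed-time rate and $m_n$ the spline dimension those authors recommend. Suppose that the rate-determining layer has smoothness above two, meets the usual width condition, and is followed by a layer of smoothness at most one. We prove that every such estimator has worst-case contrast risk at least $\phi_n\min(J,1/w,m_n)^2$, up to logarithms. We also determine the minimax risk, up to logarithms, whenever $\min(J,1/w)\le m_n$. Thus no method of separate fitting avoids the factor $J^2$ when $J\le m_n$, and on finer grids no method that pools over a bounded number of knot spacings improves the exponent of the joint spline bound. Optimal accuracy requires a window polynomially longer than the optimal temporal bandwidth. For ordinary Hölder classes we find the exact rate for all $J$ and $w$, and this obstruction is absent.

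## 1 Introduction

The conditional average treatment effect (CATE) on survival is a function of both covariates and time. Its temporal contrasts indicate when a benefit appears and whether it lasts. An analyst who wants these contrasts must decide how much of the follow-up should enter the estimate at each time.

Several choices have been studied. Causal survival forests treat one horizon at a time (Cui et al., 2023). Sun et al. (2026) share a network across horizons, and Pryce et al. (2026) regress increments of pseudo-outcomes and add up the fits. Closest to our work, Ghosal et al. (2026) assume that each time slice lies in a composite Hölder class (Schmidt-Hieber, 2020) with regression rate $\phi_n=n^{-c}$, and that the time derivative is $\beta$-Hölder. Up to logarithms, they bound the time-normalized contrast risk by $J^2\phi_n$ for separate fits. For a joint spline network of dimension $m_n=\phi_n^{-1/(2+2\beta)}$, their bound is $m_n^2\phi_n=\phi_n^{\beta/(1+\beta)}$.

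Two questions remain. First, as Ghosal et al. point out, the bound for separate fits disregards the dependence between times. Only a fraction of order $1/J$ of the subjects change status between adjacent times, so the errors of well-designed separate fits might largely cancel. Second, it is not known over what range of times information must be shared. Smoothing theory suggests that one bandwidth should suffice.

We make three contributions. First, for ordinary Hölder classes we find the minimax risk for every grid size and window length. There both intuitions are correct. Second, and mainly, we show that both fail when a rate-determining layer of smoothness above two is followed by a Lipschitz or rougher layer. The lower bound applies to every estimator with the given window, even one that sacrifices the CATE levels to improve the contrasts. Third, we match this bound, up to logarithms, whenever the window or the grid gap is at least $1/m_n$, and so identify the window needed for optimal accuracy. A further example shows that a loss also occurs for smooth single-index models.

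The main proof uses three earlier ideas. The first is the tensorization of maximal correlation (Witsenhausen, 1975). The second is a $\chi^2$ bias–variance inequality of the kind developed by Derumigny and Schmidt-Hieber (2023), who show that in sparse models a constant reduction in bias can inflate the variance polynomially. The third is a prior whose independent draws have an overlap with exponential tails, as in path detection (Arias-Castro et al., 2008). Our prior consists of chirps, whose detection was studied by Candès et al. (2008), and we construct a multiscale random phase for them. Giordano et al. (2022) showed that linear methods are suboptimal for compositional functions. Our estimators may be arbitrarily nonlinear.

Section 2 defines the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2([0,1]^d)$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed model parameters, and never on $n$, $J$ or $w$. We write $\approx$ for equality up to a fixed power of $\log n$. All statements are for sufficiently large $n$.

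## 2 Methodological Framework

### 2.1 Data and Pseudo-Outcomes

We observe $n$ independent copies of $(U,\Delta,\mathbf X,W)$. Here $\mathbf X$ is uniform on $\mathcal X=[0,1]^d$, $W\in\{0,1\}$ is the treatment, $U=T^W\wedge C$ and $\Delta=\mathbb I(T^W\le C)$. Given $\mathbf X$, the pair $(W,C)$ is independent of the potential event times $(T^0,T^1)$. With $S^a(\mathbf x;t)=\mathbb P(T^a>t\mid\mathbf X=\mathbf x)$, the CATE is $\tau=S^1-S^0$. For definiteness, the evaluation interval is $\mathcal T=[1,2]$.

The conditional law of $(W,C)$ is fixed and known. The propensities $e^a(\mathbf x)$ and the censoring survival functions $G^a(\mathbf x;t)$ are bounded away from zero on $\mathcal X\times\mathcal T$. Both $S^a$ and $G^a$ are $C_0$-Lipschitz in $t\in\mathcal T$, for a fixed $C_0\ge1$. The pseudo-outcome
$$
\varphi_i(t)=\frac{(2W_i-1)\,\mathbb I(U_i>t)}{e^{W_i}(\mathbf X_i)\,G^{W_i}(\mathbf X_i;t)}
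$$
is then bounded, and
$$
\mathbb E\{\varphi_i(t)\mid\mathbf X_i\}=\tau(\mathbf X_i;t),\qquad
\mathbb E[\{\varphi_i(t')-\varphi_i(t)\}^2\mid\mathbf X_i]\lesssim|t'-t|. \tag{2.1}
$$

### 2.2 Functional Class of the CATE

Let $\gamma>0$ and $s=\lceil\gamma\rceil-1$. The $\gamma$-Hölder norm is the sum of the supremum norms of all derivatives of order at most $s$ and the $(\gamma-s)$-Hölder seminorms of those of order $s$.

**Definition 2.1 (Composite–Temporal Class; Ghosal et al., 2026).** The class $\mathcal G=\mathcal G(q,\mathbf d,\mathbf d^*,\boldsymbol\gamma,\mathcal K)$ consists of the compositions $\mathbf g^{(q)}\circ\cdots\circ\mathbf g^{(0)}$ on $\mathcal X$. Layer $\mathbf g^{(i)}$ maps a cube in $[-\mathcal K,\mathcal K]^{d_i}$ into the next such cube, with $d_0=d$ and $d_{q+1}=1$. Each of its components depends on at most $d_i^*$ coordinates and has $\gamma_i$-Hölder norm at most $\mathcal K$.

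Fix $K_t>0$ and $\beta\in(0,1]$. The model $\mathcal P$ consists of the laws in Section 2.1 for which $\psi=\operatorname{arctanh}\tau$ satisfies, on $\mathcal X\times\mathcal T$,
$$
\psi(\cdot;t)\in\mathcal G,\qquad |\psi|+|\partial_t\psi|\le K_t,\qquad
|\partial_t\psi(\mathbf x;t)-\partial_t\psi(\mathbf x;t')|\le K_t|t-t'|^\beta .
$$

Set
$$
\gamma_i^*=\gamma_i\prod_{j>i}(\gamma_j\wedge1),\qquad \kappa=\max_i\frac{d_i^*}{\gamma_i^*},\qquad c=\frac2{2+\kappa},\qquad \phi_n=n^{-c}.
$$

### 2.3 Estimators with a Limited Window

Let $J\ge2$, $h=1/(J-1)$ and $t_j=1+(j-1)h$. With $\mathcal E(t)=\widehat\tau(\cdot;t)-\tau(\cdot;t)$, the level and contrast risks are
$$
R_J=\frac1J\sum_{j=1}^J\mathbb E\|\mathcal E(t_j)\|^2,\qquad
R_{\Delta,J}=\frac1{J-1}\sum_{j=1}^{J-1}\mathbb E\Big\|\frac{\mathcal E(t_{j+1})-\mathcal E(t_j)}h\Big\|^2 .
$$

**Definition 2.2 (Local Estimator).** For $w\in[0,\infty]$, an estimator is *$w$-local* if each $\widehat\tau(\cdot;t_j)$ is a measurable function of
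$$
\big\{\mathbf X_i,\ W_i,\ \mathbb I(U_i>u),\ \Delta_i\mathbb I(t_j-w<U_i\le u):\ i\le n,\ |u-t_j|\le w\big\}
$$
and of an independent random seed shared by all $j$. The function may depend on $j$. It must be bounded, but the bound may depend arbitrarily on $n$ and $J$.

The case $w=0$ is separate fitting, and $w=\infty$ places no restriction on the data used. Smoothing separate fits with a kernel supported on $[-w,w]$ gives a $w$-local estimator, as does training any network on the follow-up in each window. We study
$$
\mathfrak R_n(J,w)=\inf_{\widehat\tau\ w\text{-local}}\ \sup_{P\in\mathcal P}R_{\Delta,J}.
$$
The answer involves $\ell=w\vee h$ and the quantities
$$
m_n=\phi_n^{-1/(2+2\beta)},\quad b_n=\phi_n^{1/(2+2\beta-c)},\quad
w_*=(h\vee b_n)^{1-c/2},\quad \rho_{n,J}=\frac{\phi_n}{w_*^2}. \tag{2.2}
$$
Equivalently, $b_n=n^{-1/\{2\beta+1+(1+\beta)\kappa\}}$. If $h\le b_n$, then $\rho_{n,J}=b_n^{2\beta}$. Since $(1-c/2)(2+2\beta)<2+2\beta-c$, we have
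$$
b_n\ll 1/m_n\ll w_*, \tag{2.3}
$$
and both ratios are at least a positive power of $n$.

## 3 Estimation

For a multiple $H\le1$ of $h$, let $M=\lfloor1/H\rfloor$. Place knots at $u_l=1+lH$ for $0\le l<M$ and at $u_M=2$. The knots are grid points, and their gaps lie in $[H,2H)$.

Take $H=h\lceil b_n/h\rceil$, and let $\mathcal N(\varepsilon)$ be a minimal $\varepsilon$-net of $\tanh\circ\,\mathcal G$ in the supremum norm. We compute two sets of least-squares fits.

- The level fit $\widehat L_l$ regresses $\varphi_i(u_l)$ on $\mathbf X_i$ over $\mathcal N(\phi_n^{1/2})$.
- The increment fit $\widehat D_l$ regresses $\varphi_i(u_l)-\varphi_i(u_{l-1})$ on $\mathbf X_i$. Its candidates are the differences of two elements of $\mathcal N((H/n)^{c/2})$, truncated to $[-2K_tH,2K_tH]$.

For $l\le0$, put $\widehat L_l=\widehat L_0$ and $\widehat D_l=0$. With $k=1\vee\lfloor(w\wedge w_*)/(2H)\rfloor$, define
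$$
\widehat\tau(\cdot;u_l)=\frac1k\sum_{j=l-k+1}^{l}\Big(\widehat L_j+\sum_{j'=j+1}^{l}\widehat D_{j'}\Big), \tag{3.1}
$$
and interpolate linearly between the knots. Each recent level fit is carried forward by the increment fits, and the results are averaged. Sums of fitted increments appear in Pryce et al. (2026). Combining levels with integrated increments is the principle of the complementary filter (Higgins, 1975).

## 4 Theoretical Properties

The lower bounds use the following conditions. The upper bounds need neither.

**Assumption 4.1 (Width and Radius).** Some layer $i_*$ has $d_{i_*}^*/\gamma_{i_*}^*=\kappa$ and $d_{i_*}^*\le\min(d_0,\ldots,d_{i_*})$. The radius $\mathcal K$ exceeds a constant depending only on $(q,\mathbf d,\boldsymbol\gamma)$.

**Assumption 4.2 (A Rough Layer after a Smooth One).** The layer $i_*$ can be chosen so that $\gamma_{i_*}>2$ and $\gamma_j\le1$ for some $j>i_*$.

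Assumption 4.1 is the usual condition for lower bounds over $\mathcal G$ (cf. Schmidt-Hieber, 2020, Theorem 3). Assumption 4.2 implies $\kappa\ge1$. For large $\mathcal K$, both hold for the two-layer functions $g_1\circ g_0$ studied by Juditsky et al. (2009), when $g_0:\mathbb R^d\to\mathbb R$ has smoothness $2<\gamma_0\le d$ and the link $g_1$ has smoothness $\gamma_1\le1$.

We begin with a benchmark. Let $\vartheta=2\beta/\{2\beta+(1+\beta)\kappa\}$ and
$$
r_n(J,w)=\begin{cases}\rho_{n,J},&\ell\ge b_n,\\ 1\wedge(n\ell)^{-\vartheta},&\ell<b_n.\end{cases}
$$
The two expressions agree at $\ell=b_n$, and $r_n(J,w)\ge\rho_{n,J}$ in both cases.

**Theorem 4.3 (Benchmark Rates).** Let $J\ge2$ and $w\in[0,\infty]$.

(i) Under Assumption 4.1, $\mathfrak R_n(J,w)\gtrsim r_n(J,w)$.

(ii) For an ordinary Hölder class, meaning $q=0$ and $d_0^*=d$, we have $\mathfrak R_n(J,w)\lesssim r_n(J,w)$.

For Hölder classes, separate fits are therefore optimal among all estimators when $h\ge b_n$, with risk $J^{2-c}\phi_n$. On finer grids, a window of one bandwidth $b_n$ suffices. Part (i) also shows that separate fits cannot be uniformly consistent for the contrasts when $J\gtrsim n$. Our main result is that composition adds a further term.

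**Theorem 4.4 (The Price of Locality).** Let $J\ge2$ and $w\in[0,\infty]$.

(i) Under Assumptions 4.1 and 4.2, there is a constant $A$ such that
$$
\mathfrak R_n(J,w)\gtrsim\frac{\phi_n\min(1/\ell,\,m_n)^2}{(\log n)^A}+r_n(J,w).
$$

(ii) If $\ell\ge1/m_n$, the estimator (3.1) is $w$-local and satisfies, uniformly over $\mathcal P$,
$$
R_{\Delta,J}\lesssim\frac{\phi_n}{\ell^2}+\rho_{n,J},\qquad R_J\lesssim\phi_n .
$$

Hence $\mathfrak R_n(J,w)\approx\phi_n/(\ell\wedge w_*)^2$ when both assumptions hold and $\ell\ge1/m_n$.

The mechanism behind part (i) is as follows. Fits on two windows at distance of order $H$ cannot be perfectly correlated. They can agree to within $\phi_n^{1/2}$ only if each has variance $O(\phi_n/H)$ given the covariates. Yet to track an effect that is switched on between the windows, one fit must respond to that effect almost without bias. For chirps with amplitude slightly below $\phi_n^{1/2}$, this needs variance at least $n\phi_n^2$, up to logarithms. The two requirements conflict for all $H\ge1/m_n$.

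**Corollary 4.5.** Suppose that Assumptions 4.1 and 4.2 hold.

(i) *Separate fits.* If $2\le J\le m_n$, then $\mathfrak R_n(J,0)\approx J^2\phi_n$, whereas $\mathfrak R_n(J,\infty)\asymp J^{2-c}\phi_n$.

(ii) *Pooling at the spline scale.* If $h\le1/m_n$, then $\mathfrak R_n(J,a/m_n)\approx\phi_n^{\beta/(1+\beta)}$ for each fixed $a\ge1$.

(iii) *The necessary window.* If $w\ge w_*$, then $\mathfrak R_n(J,w)\asymp\rho_{n,J}$. If $\ell\le n^{-\varsigma}w_*$ for a fixed $\varsigma>0$, then $\mathfrak R_n(J,w)/\rho_{n,J}$ is at least a positive power of $n$.

Parts (i) and (ii) show that the two contrast bounds of Ghosal et al. are, up to logarithms, the minimax rates for the corresponding windows. On fine grids the joint bound can be improved to $b_n^{2\beta}$, and no further. Doing so needs a window of length about $b_n^{1-c/2}$, which is longer than their knot spacing, although the optimal bandwidth $b_n$ is shorter.

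As an illustration, let $d=3$ and $\beta=1$, and let each latent slice be $g_1\circ g_0$ with $g_0$ of smoothness three. The table compares the identity link with an unknown Lipschitz link. Both classes have $\phi_n=n^{-2/3}$. The entries are minimax contrast risks, up to logarithms.

| Grid size $J$ | Window $w$ | Identity link | Unknown link |
|---|---|---|---|
| $n^{1/6}$ | $0$ | $n^{-4/9}$ | $n^{-1/3}$ |
| $n^{1/6}$ | $\infty$ | $n^{-4/9}$ | $n^{-4/9}$ |
| $n^{1/2}$ | $n^{-1/6}$ | $n^{-2/5}$ | $n^{-1/3}$ |
| $n^{1/2}$ | $\ge n^{-2/15}$ | $n^{-2/5}$ | $n^{-2/5}$ |

A polynomial loss can also occur without a rough layer.

**Proposition 4.6 (Smooth Single-Index Effects).** Let $q=1$, $\mathbf d=(d,1,1)$, $\mathbf d^*=(d,1)$, $1+\beta<\gamma_1\le d(1+\beta)$ and $\gamma_0\ge d\gamma_1$, with $\mathcal K$ sufficiently large. If $\ell\le n^{-1/(2+2\beta)}$, then
$$
\mathfrak R_n(J,w)\gtrsim n^{-\beta/(1+\beta)}.
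$$
The bound holds even if the inner layer is known to be linear.

Here $(1+\beta)\kappa<1$, so $b_n$ is polynomially smaller than $n^{-1/(2+2\beta)}$. When $h\le b_n$, a window of one bandwidth therefore misses the optimal rate $b_n^{2\beta}$ by a power of $n$.

## 5 Discussion

Two models can have the same fixed-time rate and the same unrestricted contrast rate, yet need very different amounts of sharing across time. For Hölder classes, temporal smoothness determines the useful window. Under Assumptions 4.1 and 4.2, and for $\ell\ge1/m_n$, the level error of a local fit changes in the worst case by about $\phi_n^{1/2}$ over a few window lengths. A long window helps because it spreads this change over more time.

Our results have several limits. For composite classes with $\ell<1/m_n$ we prove only lower bounds, and we have not optimized the logarithmic factor. The lower bounds remain valid when the treatment and censoring mechanisms are unknown, but the upper bounds assume that they are known. The nets in Section 3 establish attainability and are not meant for computation.

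Locality refers to the whole procedure, including any outcome regression inside a pseudo-outcome. A time-specific fit that uses a survival model trained on all of the follow-up is not local. Nor is the spline network of Ghosal et al. exactly local, since its coefficients are trained together. Corollary 4.5(ii) concerns its rate, and is not a lower bound for that particular estimator.

## Appendix A: Proofs of Main Results

**A submodel.** Let $v$ be a function on $\mathcal X\times[0,3]$ that vanishes at $t=0$ and $t=3$. Suppose that, for some $b\le1$,
$$
\operatorname{arctanh}v(\cdot;t)\in\mathcal G\ \ (t\in\mathcal T),\qquad
|\partial_t^jv|\le C_1\epsilon b^{-j}\ \ (j=0,1,2),\qquad \epsilon\le c_1b^{1+\beta}. \tag{A1}
$$
Here $C_1$ is a constant large enough for the cutoff functions below, and $c_1>0$ is sufficiently small.

Under $P_v$, let $T^0$, $T^1$ and $(W,C)$ be independent given $\mathbf X$, with $S^0=1-t/3$ and $S^1=1-t/3+v$. The conditional density of $T^1$ lies in $[1/6,1/2]$ on $[0,3]$, and the CATE is $v$. For $\psi=\operatorname{arctanh}v$, we have $|\psi|+|\partial_t\psi|\lesssim c_1$ and
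$$
|\partial_t\psi(\mathbf x;t)-\partial_t\psi(\mathbf x;t')|\lesssim(\epsilon/b)\min(1,|t-t'|/b)\le c_1|t-t'|^\beta .
$$
Thus $P_v\in\mathcal P$.

Let $Z$ consist of the seed and all $(\mathbf X_i,W_i,C_i,T_i^0)$. Its law does not depend on $v$. For an interval $I$, put $V(I)=\{\mathbb I(T_i^1>u):u\in I,\ i\le n\}$. A $w$-local fit at $t$ is a function of $Z$ and $V([t-w,t+w])$.

**Anchors.** For a multiple $H\le1$ of $h$, put $a_l=1+lH$ for $0\le l\le M=\lfloor1/H\rfloor$, and note that $M\ge1/(2H)$. Cauchy–Schwarz on each block of $H/h$ grid steps gives
$$
R_{\Delta,J}\ge\frac1H\sum_{l=1}^{M}\mathbb E\|\mathcal E(a_l)-\mathcal E(a_{l-1})\|^2. \tag{A2}
$$
Fix a smooth $\varrho:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-3/4,3/4)$. For odd $l\le M$, let $s_l(t)=\varrho\{(t-a_l)/H\}$. These functions have disjoint supports in $(1,3)$. On $I_l=[a_l-H/4,a_l+H/4]$, their sum is one if $l$ is odd and zero if $l$ is even.

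We use three lemmas, whose proofs are deferred to the end.

**Lemma A.1 (Two-Window Inequality).** Let $H\in[4w,1]$ be a positive multiple of $h$, and let $0<\epsilon\le c_1H^{1+\beta}$. Let $\Pi$ be a distribution on functions $f:\mathcal X\to[-\epsilon,\epsilon]$ such that $\mathbb E_\Pi f=0$ and $\operatorname{arctanh}(sf)\in\mathcal G$ for all $s\in[0,1]$. For independent $f,f'\sim\Pi$, set
$$
\sigma^2=\mathbb E\|f\|^2>0,\qquad \Xi=\mathbb E\big[|\langle f,f'\rangle|\,e^{8n|\langle f,f'\rangle|}\big].
$$
Then
$$
\mathfrak R_n(J,w)\ge\frac1{4H^2}\cdot\frac{\sigma^4}{\sigma^2+4\Xi/H}.
$$

**Lemma A.2 (Random Phase).** Let $p\ge1$ and $\gamma>2$. There is a constant $A_1>0$ such that, for each sufficiently large power of two $N$, some random function $\Phi$ on $[0,1]^p$ has the following properties.

(a) Its $\gamma$-Hölder norm is at most $N^\gamma\log N$.

(b) Each $\Phi(\mathbf x)$ is uniform modulo $2\pi$.

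(c) With $\lambda=(\log N)^{-A_1}$, every fixed measurable $g$ with $|g|\le1$ satisfies
$$
\mathbb E\exp\Big(\lambda N^p\Big|\int_{[0,1]^p} g\,e^{\mathrm i\Phi}\Big|\Big)\le2 .
$$

Under Assumption 4.1, write $p=d_{i_*}^*$, $\gamma=\gamma_{i_*}$ and $\Lambda=\prod_{j>i_*}(\gamma_j\wedge1)$, so that $\kappa=p/(\gamma\Lambda)$. We view functions on $[0,1]^p$ as functions of the first $p$ covariates. Fix a smooth nonzero $\omega:\mathbb R^p\to[0,1]$ supported in $(0,1)^p$. For an integer $N\ge1$, put $K=N^p$ and
$$
g_{\mathbf k}(\mathbf x)=\omega(N\mathbf x-\mathbf k)^\Lambda,\qquad \mathbf k\in\{0,\ldots,N-1\}^p.
$$
These functions are supported on disjoint cells, and $\|g_{\mathbf k}\|^2\asymp1/K$.

**Lemma A.3 (Members of $\mathcal G$).** Suppose that Assumption 4.1 holds.

(a) If $0\le z_{\mathbf k}\le K^{-1/\kappa}/10$ for all $\mathbf k$, then $\operatorname{arctanh}(\sum_{\mathbf k}z_{\mathbf k}g_{\mathbf k})\in\mathcal G$.

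(b) Suppose that Assumption 4.2 also holds. If $\delta\le1$, $\Phi$ has $\gamma$-Hölder norm at most $1/\delta$ and $|z|\le\delta^\Lambda/10$, then $\operatorname{arctanh}(z\cos\Phi)\in\mathcal G$.

### Proof of Theorem 4.3

*Part (i).* We use the standard two-point bound. If two laws have Kullback–Leibler divergence at most $1/2$, their total variation distance is at most $1/2$. The two mean squared errors for Hilbert-valued targets $\theta,\theta'$ then sum to at least $\|\theta-\theta'\|^2/4$. Below, $c_2>0$ is a sufficiently small constant.

We first prove the bound $\rho_{n,J}$ for all estimators. Take
$$
H=h\lceil b_n/h\rceil\asymp h\vee b_n,\qquad K\asymp(n/H)^{1-c},\qquad \epsilon=c_2(H/n)^{c/2}\asymp c_2K^{-1/\kappa}.
$$
Since $H\ge b_n$, we have $\epsilon\le c_2H^{1+\beta}$. For independent fair bits $\theta_{l,\mathbf k}\in\{0,1\}$, let
$$
v(\mathbf x;t)=\epsilon\sum_{l\text{ odd}}\sum_{\mathbf k}\theta_{l,\mathbf k}\,s_l(t)g_{\mathbf k}(\mathbf x).
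$$
By Lemma A.3(a), condition (A1) holds with $b=H$.

Changing one bit gives Kullback–Leibler divergence at most
$$
6n\epsilon^2\|g_{\mathbf k}\|^2\int(s_l')^2\lesssim \frac{n\epsilon^2}{KH}\lesssim c_2^2 .
$$
It changes $v(\cdot;a_l)-v(\cdot;a_{l-1})$ by $\pm\epsilon g_{\mathbf k}$. Apply the two-point bound to this increment on cell $\mathbf k$, average over the other bits, and sum over $\mathbf k$ and odd $l$. By (A2), the average risk is $\gtrsim\epsilon^2/H^2\asymp\rho_{n,J}$.

Now let $\ell<b_n$. Put $b=1\wedge(n\ell)^{-1/\{2\beta+(1+\beta)\kappa\}}$, so that $b\ge b_n>\ell$. Take $\epsilon=c_2b^{1+\beta}$ and $K\asymp b^{-(1+\beta)\kappa}$. Fix a smooth $s:[0,3]\to[0,1]$ that equals one on $[1/2,5/2]$ and vanishes at both endpoints. For independent uniform angles $\theta_{\mathbf k}$, let
$$
v(\mathbf x;t)=\frac\epsilon2\,s(t)\sum_{\mathbf k}\{1+\cos(t/b+\theta_{\mathbf k})\}\,g_{\mathbf k}(\mathbf x).
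$$
Again (A1) holds.

Fix $j$ and $\mathbf k$. Let $\bar t=(t_j+t_{j+1})/2$ and $\alpha=\bar t/b+\theta_{\mathbf k}$. The fits at $t_j$ and $t_{j+1}$ are functions of $(Z,V(I))$, where $I=[\bar t-2\ell,\bar t+2\ell]\subset[1/2,5/2]$. The reflection $\alpha\mapsto-\alpha$ preserves the prior, and on $I$ it changes $v$ by
$$
\epsilon\,g_{\mathbf k}(\mathbf x)\sin\alpha\,\sin\{(t-\bar t)/b\}.
$$
The density of $T^1$ on $I$ thus changes by at most $\epsilon g_{\mathbf k}/b$. The probabilities of the two tails outside $I$ are at least $1/12$, and each changes by at most $2\ell\epsilon g_{\mathbf k}/b$. Hence the divergence between the two laws of $(Z,V(I))$ is $\lesssim n\ell\epsilon^2/(Kb^2)\lesssim c_2^2$.

The true difference quotient over $[t_j,t_{j+1}]$ changes by $2\epsilon g_{\mathbf k}\sin\alpha\,\sin\{h/(2b)\}/h$. This function has squared norm $\gtrsim\epsilon^2\sin^2\alpha/(Kb^2)$. Apply the two-point bound on cell $\mathbf k$, average over the angles and over $j$, and sum over $\mathbf k$. The average risk is $\gtrsim\epsilon^2/b^2\asymp1\wedge(n\ell)^{-\vartheta}$.

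*Part (ii).* Suppose that an estimator interpolates linearly between the knots of Section 3, for some $H$. Each grid interval lies within a knot interval, and $\partial_t\tau$ is $\beta$-Hölder. Therefore
$$
R_{\Delta,J}\lesssim H^{-2}\max_l\mathbb E\|\mathcal E(u_l)-\mathcal E(u_{l-1})\|^2+H^{2\beta}\,\mathbb I(H>h). \tag{A3}
$$

Let $\mathsf P$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\gamma_0\rceil-1$ on $K$ congruent cubes. Its range has an orthonormal basis $(p_\nu)$ of size $O(K)$, and Taylor's theorem gives $\|(\mathrm{Id}-\mathsf P)\tau(\cdot;t)\|\lesssim K^{-1/\kappa}$. At the knots, use
$$
\widehat\tau(\cdot;u_l)=\sum_\nu\Big\{\frac1n\sum_i\varphi_i(u_l)p_\nu(\mathbf X_i)\Big\}p_\nu .
$$
Its mean is $\mathsf P\tau(\cdot;u_l)$. By (2.1), its increments have integrated variance $O(KH/n)$.

If $h\ge b_n$, take $H=h$ and $K\asymp(n/h)^{1-c}$. The estimator is $0$-local, and (A3) gives $R_{\Delta,J}\lesssim h^{-2}(Kh/n+K^{-2/\kappa})\asymp\rho_{n,J}$.

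If $h<b_n$, take $H=h\{1\vee\lfloor(w\wedge b_n)/(2h)\rfloor\}$. Then $H\asymp\ell\wedge b_n$ and $H\le b_n$. Either $H=h$ or $2H\le w$, so the estimator is $w$-local. When $nH\le1$, the zero estimator already gives the claim. Otherwise, let
$$
b=(nH)^{-1/\{2\beta+(1+\beta)\kappa\}}\in[H,1],\qquad K\asymp b^{-(1+\beta)\kappa}.
$$
The difference quotient of $\tau$ over a knot interval is within $O(b^\beta)$ of its quotient over any interval of length $b$ in $\mathcal T$ that meets it. Its projection error is therefore $O(b^\beta+K^{-1/\kappa}/b)=O(b^\beta)$. Now (A3) gives
$$
R_{\Delta,J}\lesssim b^{2\beta}+K/(nH)\asymp(nH)^{-\vartheta}\asymp r_n(J,w).\qquad\square
$$

### Proof of Theorem 4.4

*Part (i).* Theorem 4.3(i) gives the term $r_n(J,w)$. Let $b=\ell\vee m_n^{-1}$. If $b>1/5$, then $\phi_n/b^2\le25\rho_{n,J}$ and there is nothing more to prove. Otherwise, take $H=h\lceil4b/h\rceil\in[4b,5b]$.

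Choose a power of two $N$ with $K=N^p\asymp n\phi_n=\phi_n^{-\kappa/2}$, so that $N^{-\gamma\Lambda}\asymp\phi_n^{1/2}$. Let $\Phi$ and $\lambda$ be as in Lemma A.2, and set
$$
\delta=(N^\gamma\log N)^{-1},\qquad A=A_1+3,\qquad \epsilon^2=\phi_n(\log n)^{-A},\qquad f=\epsilon\cos\Phi .
$$
Since $H^{1+\beta}\ge\phi_n^{1/2}$, for large $n$ we have
$$
\epsilon\le\delta^\Lambda/10,\qquad\epsilon\le c_1H^{1+\beta},\qquad16n\epsilon^2\le\lambda K .
$$
By Lemmas A.2(a), A.2(b) and A.3(b), the law of $f$ satisfies the conditions of Lemma A.1, with $\sigma^2=\epsilon^2/2$.

Let $f'=\epsilon\cos\Phi'$ be an independent copy, and put $D=K|\langle f,f'\rangle|/\epsilon^2$. Conditioning on $\Phi'$ and applying Lemma A.2(c) with $g=\cos\Phi'$ gives $\mathbb Ee^{\lambda D}\le2$. Since $D\le(2/\lambda)e^{\lambda D/2}$,
$$
\Xi\le\frac{\epsilon^2}K\,\mathbb E\big(De^{\lambda D/2}\big)\le\frac{4\epsilon^2}{\lambda K}.
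$$
Because $\kappa\ge1$, we have $KH\gtrsim\phi_n^{-1/2}/m_n=m_n^\beta$. This is a positive power of $n$, so $4\Xi/H\le\sigma^2$ for large $n$. Lemma A.1 now yields
$$
\mathfrak R_n(J,w)\ge\frac{\epsilon^2}{16H^2}\gtrsim\frac{\phi_n}{b^2(\log n)^A}.
$$

*Part (ii).* We first bound the size of the nets. By Whitney's extension theorem, each component of layer $i$ extends to $[-\mathcal K,\mathcal K]^{d_i^*}$ with bounded Hölder norm. Such a Hölder ball has supremum-norm entropy $O(\eta^{-d_i^*/\gamma_i})$ at radius $\eta\le1$ (Kolmogorov and Tikhomirov, 1961). Approximate layer $i$ within $\varepsilon^{\gamma_i/\gamma_i^*}$, truncating all outputs to $[-\mathcal K,\mathcal K]$. The later layers are jointly Hölder with exponent $\gamma_i^*/\gamma_i$, so each such replacement changes the composition by $O(\varepsilon)$. There are finitely many choices of active coordinates. Hence $\log|\mathcal N(\varepsilon)|\lesssim\varepsilon^{-\kappa}$.

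Next consider an increment fit, with response $Y$ and regression function $g$. For a candidate $g'$, the excess loss $(g-g')(2Y-g-g')$ has mean $\|g'-g\|^2$ and is bounded by $O(H)$. By (2.1), its second moment is $O(H\|g'-g\|^2)$. Put $\varepsilon=(H/n)^{c/2}$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, every empirical excess loss differs from its mean by at most
$$
\tfrac12\|g'-g\|^2+O\{H(\varepsilon^{-\kappa}+x)/n\}.
$$
Some candidate is within $2\varepsilon$ of $g$. Comparing the minimizer with that candidate and integrating over $x$ gives mean squared error $O(\varepsilon^2+H\varepsilon^{-\kappa}/n)$. The same argument applies to the level fits, with $1$ in place of $H$. Write $\tau_l=\tau(\cdot;u_{l\vee0})$. We obtain
$$
\mathbb E\|\widehat D_l-(\tau_l-\tau_{l-1})\|^2\lesssim H^c\phi_n,\qquad
\mathbb E\|\widehat L_l-\tau_l\|^2\lesssim\phi_n. \tag{A4}
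$$

From (3.1),
$$
\widehat\tau(\cdot;u_l)-\widehat\tau(\cdot;u_{l-1})
=\widehat D_l+\frac1k\Big(\widehat L_l-\widehat L_{l-k}-\sum_{j=l-k+1}^l\widehat D_j\Big).
$$
The bracket vanishes when each fit is replaced by its target. By (A4) and Minkowski's inequality,
$$
\mathbb E\|\mathcal E(u_l)-\mathcal E(u_{l-1})\|^2\lesssim H^c\phi_n+\phi_n/k^2 .
$$
We have $H\asymp h\vee b_n$ and $kH\gtrsim\ell\wedge w_*$. If $H>h$, then $h<b_n$ and $H^{2\beta}\asymp\rho_{n,J}$. Thus (A3) gives the contrast bound.

Similarly, $\mathbb E\|\mathcal E(u_l)\|^2\lesssim\phi_n+k^2H^c\phi_n\lesssim\phi_n$, because $k\le H^{-c/2}$. Interpolation adds at most $O(b_n^{2+2\beta})=O(\phi_n)$ to the level risk.

It remains to check locality. If $H=h$ and $k=1$, the estimator is $0$-local. In every other case $2kH\le w$. This is immediate when $k\ge2$. When $H>h$, we have $h<b_n$ and hence $w\ge1/m_n$, so (2.3) gives $w\wedge w_*\ge2H$. Finally, an estimate on $[u_{l-1},u_l]$ uses only the knots from $u_{(l-k)\vee0}$ to $u_l$, and these lie within distance $2kH$. $\square$

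### Proof of Corollary 4.5

For (i), we have $h\ge1/m_n>b_n$, so $\rho_{n,J}\asymp J^{2-c}\phi_n$. Apply Theorem 4.4 with $\ell=h$ and with $\ell=\infty$. For (ii), apply it with $\ell=a/m_n$, which is less than $w_*$ by (2.3). In (iii), the first claim follows from $\phi_n/\ell^2\le\rho_{n,J}$. For the second, Theorem 4.4(i) bounds the ratio below by a multiple of $(\log n)^{-A}\min(n^\varsigma,w_*m_n)^2$, and (2.3) applies. $\square$

### Proof of Proposition 4.6

Let $b=n^{-1/(2+2\beta)}$, $H=h\lceil4b/h\rceil\in[4b,5b]$, $\epsilon=(c_1\wedge1)n^{-1/2}$ and $N=\lceil n^{1/(2\gamma_1)}\rceil$. Take
$$
f(\mathbf x)=\epsilon\cos(2\pi\mathbf k^\top\mathbf x+\Theta),
$$
where $\mathbf k$ is uniform on $\{1,\ldots,N\}^d$ and $\Theta$ is an independent uniform angle.

For $s\in[0,1]$, the function $\operatorname{arctanh}(sf)$ has the linear inner layer $\mathbf k^\top\mathbf x/(dN)$ and the link $y\mapsto\operatorname{arctanh}\{s\epsilon\cos(2\pi dNy+\Theta)\}$. The link has bounded $\gamma_1$-Hölder norm because $\epsilon N^{\gamma_1}\lesssim1$.

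Draws with different $\mathbf k$ are orthogonal. Hence $\Xi\le e^8\epsilon^2N^{-d}\le e^8\epsilon^2H$, where the last step uses $\gamma_1\le d(1+\beta)$. Since $\mathbb Ef=0$ and $\sigma^2=\epsilon^2/2$, Lemma A.1 gives $\mathfrak R_n(J,w)\gtrsim\epsilon^2/H^2\asymp n^{-\beta/(1+\beta)}$. $\square$

### Proof of Lemma A.1

Let $P_f$ denote $P_v$ with $v=f\sum_{l\text{ odd}}s_l$. This choice satisfies (A1) with $b=H$. Under $P_0$, the times $T_i^1$ are uniform on $[0,3]$ and independent of $Z$.

Fix two consecutive anchors. Let $F$ be the fit at the even one and $F'$ the fit at the odd one. Since $w\le H/4$, each is a function of $Z$ and its own $V(I_l)$. Define
$$
e_0=\mathbb E_0\|F'-F\|^2,\qquad e_1=\mathbb E_\Pi\mathbb E_f\|F'-F-f\|^2,
$$
and put $B=F-\mathbb E_0(F\mid Z)$ and $B'=F'-\mathbb E_0(F'\mid Z)$.

*Step 1: agreement forces small variance.* Work under $P_0$. Let $y<y'$ be the facing endpoints of the two windows, so that $y'-y=H/2$ and $1\le y<y'\le2$. Let $Y_i$ and $Y_i'$ be the standardized versions of $\mathbb I(T_i^1>y)$ and $\mathbb I(T_i^1>y')$. Their correlation $r>0$ satisfies
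$$
r^2=\frac{y(3-y')}{y'(3-y)}\le\frac y{y'}\le1-\frac H4 .
$$

The vector of survival indicators is a Markov process in time. Thus $\mathbb E_0\langle B,B'\rangle$ is unchanged if we replace the earlier centered fit by its conditional mean given $(Z,\mathbf Y)$, and the later one by its conditional mean given $(Z,\mathbf Y')$.

Given $Z$, expand these conditional means in the orthonormal bases $\prod_{i\in S}Y_i$ and $\prod_{i\in S}Y_i'$, indexed by $S\subset\{1,\ldots,n\}$. The constant terms vanish. Products with different index sets are orthogonal, and those with the same set $S$ have correlation $r^{|S|}$. By Cauchy–Schwarz and Jensen's inequality,
$$
\mathbb E_0\langle B,B'\rangle\le r\,\big(\mathbb E_0\|B\|^2\,\mathbb E_0\|B'\|^2\big)^{1/2}.
$$
Since $x^2+z^2-2rxz\ge(1-r^2)z^2$, we conclude that
$$
e_0\ge\mathbb E_0\|B'-B\|^2\ge\frac H4\,\mathbb E_0\|B'\|^2. \tag{A5}
$$

*Step 2: small variance limits the response to $f$.* On the even window, $v=0$. Hence $F$ has the same law under every $P_f$, and
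$$
\mathbb E_\Pi\mathbb E_f\langle F,f\rangle=\langle\mathbb E_0F,\mathbb E_\Pi f\rangle=0 .
$$

On the odd window, $v=f$ is constant in time. The density of $T^1$ inside the window is therefore unchanged, and mass $f(\mathbf X)$ moves from the left tail to the right tail. Let $p_-,p_+\ge1/4$ be the two tail probabilities under $P_0$. Let $\zeta_i$ equal $-1/p_-$, $0$ or $1/p_+$ according as $T_i^1$ falls before, inside or after the window. The likelihood ratio of $(Z,V(I_l))$ is
$$
L_f=\prod_{i=1}^n\{1+f(\mathbf X_i)\zeta_i\}.
$$
It satisfies $\mathbb E_0(L_f\mid Z)=1$ and $\mathbb E_0(L_fL_{f'})=(1+\nu\langle f,f'\rangle)^n$, where $\nu=1/p_-+1/p_+\le8$.

Put $\bar f=\mathbb E_\Pi(fL_f)$. Then $\mathbb E_0(\bar f\mid Z)=0$ and
$$
\mathbb E_0\|\bar f\|^2=\mathbb E\big[\langle f,f'\rangle(1+\nu\langle f,f'\rangle)^n\big]\le\Xi .
$$
Together with (A5), this gives
$$
\mathbb E_\Pi\mathbb E_f\langle F',f\rangle=\mathbb E_0\langle F',\bar f\rangle=\mathbb E_0\langle B',\bar f\rangle\le(4e_0\Xi/H)^{1/2}.
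$$

*Step 3: conclusion.* By Step 2 and Cauchy–Schwarz,
$$
\sigma^2=\mathbb E_\Pi\mathbb E_f\langle f-F'+F,f\rangle+\mathbb E_\Pi\mathbb E_f\langle F'-F,f\rangle
\le\sigma e_1^{1/2}+(4\Xi/H)^{1/2}e_0^{1/2}.
$$
Hence $e_0+e_1\ge\sigma^4/(\sigma^2+4\Xi/H)$. Sum this over the $M\ge1/(2H)$ pairs of anchors and apply (A2). The result is a lower bound for $R_{\Delta,J}(P_0)+\mathbb E_\Pi R_{\Delta,J}(P_f)$, which is at most twice the maximal risk. $\square$

### Proof of Lemma A.2

*Construction.* Write $N=2^k$. Set $k_0=\lceil4/(\gamma-2)\rceil$ and $k_{j+1}=k\wedge\lfloor\gamma k_j/2\rfloor$. Since $\lfloor\gamma k_j/2\rfloor\ge\{1+(\gamma-2)/4\}k_j$, the sequence reaches $k$ after $L=O(\log\log N)$ steps. Put
$$
r_j=2^{k_j},\qquad\alpha_j=r_j^{-p(\gamma-2)/2}.
$$
Let $\mathcal Q_j$ be the partition of $[0,N]^p$ into cubes of side $r_j$, and let $\mathbf y_Q$ be the center of $Q$. Since $r_{j+1}\le r_j^{\gamma/2}$, each cube of $\mathcal Q_{j+1}$ contains at most $1/\alpha_j$ cubes of $\mathcal Q_j$.

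Fix a smooth $\chi$ that equals one on $[-1/2,1/2]^p$ and is supported in $(-1,1)^p$. For all cubes at all levels, draw independent vectors $\boldsymbol\xi_Q$ uniformly from $[-1,1]^p$. With an independent $\Theta$ uniform on $[0,2\pi]$, define
$$
\Psi_j(\mathbf y)=r_j^{\gamma-1}\sum_{Q\in\mathcal Q_j}\chi\Big(\frac{\mathbf y-\mathbf y_Q}{r_j}\Big)\,\boldsymbol\xi_Q^\top(\mathbf y-\mathbf y_Q),\qquad
\Phi(\mathbf x)=\Theta+\sum_{j=0}^L\Psi_j(N\mathbf x).
$$
Property (b) is immediate.

At most $2^p$ terms of $\Psi_j$ are nonzero at any point. Its derivatives of order $s\le\lceil\gamma\rceil$ are therefore $O(r_j^{\gamma-s})$. Treating distances below and above $r_j$ separately shows that its top-order Hölder seminorm is $O(1)$. Hence $\Psi_j(N\,\cdot)$ has $\gamma$-Hölder norm $O(N^\gamma)$. Since $L=O(\log\log N)$, property (a) follows.

*The exponential moment.* For $Q\in\mathcal Q_j$ and a fixed measurable complex-valued $g$ with $|g|\le1$, let
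$$
I_Q(g)=\Big|\int_Qg\,\exp\{\mathrm i(\Psi_0+\cdots+\Psi_j)\}\Big|.
$$
Choose a constant $\lambda_0\in(0,1]$ with $\exp(\lambda_0r_0^p)\le1+\alpha_0$, and put $\lambda_j=\lambda_0(2\cdot3^p)^{-j}$. We prove by induction that
$$
\mathbb E\exp\{\lambda_jI_Q(g)\}\le1+\alpha_j\quad\text{for all }Q\in\mathcal Q_j\text{ and all such }g. \tag{A6}
$$
For $j=0$, this follows from $I_Q(g)\le r_0^p$. Assume (A6) at level $j$. Fix $P\in\mathcal Q_{j+1}$ and put $\mu=\lambda_j/3^p$.

First condition on $\Psi_{j+1}$ and set $g'=g\,e^{\mathrm i\Psi_{j+1}}$. Then $I_P(g)\le\sum_QI_Q(g')$, where the sum is over the cubes of $\mathcal Q_j$ in $P$. Divide these cubes into $3^p$ classes according to their lattice indices modulo three. Two cubes in one class are at sup-norm distance at least $2r_j$, so no cutoff of level at most $j$ meets both. The variables $I_Q(g')$ within a class are thus conditionally independent. Hölder's inequality across the classes and (A6) give
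$$
\mathbb E\,e^{\mu I_P(g)}\le(1+\alpha_j)^{1/(3^p\alpha_j)}\le e. \tag{A7}
$$

Next condition on all the vectors except $\boldsymbol\xi_P$, and write $r=r_{j+1}$. On $P$, the phase is $r^{\gamma-1}\boldsymbol\xi_P^\top(\mathbf y-\mathbf y_P)$ plus a fixed function. Hence $I_P(g)$ is the modulus of the Fourier transform of a function bounded by $\mathbb I_P$, evaluated at a frequency uniform on $[-r^{\gamma-1},r^{\gamma-1}]^p$. By Plancherel's theorem,
$$
\mathbb E\,I_P(g)^2\le\frac{(2\pi)^pr^p}{(2r^{\gamma-1})^p}=\pi^p\alpha_{j+1}^2. \tag{A8}
$$

Combine $e^x-1\le xe^x$ with Cauchy–Schwarz, (A7) and (A8). Since $\mu\le3^{-p}$,
$$
\mathbb E\,e^{\mu I_P(g)/2}-1\le\frac\mu2\,\pi^{p/2}\alpha_{j+1}\,e^{1/2}\le\alpha_{j+1}.
$$
As $\mu/2=\lambda_{j+1}$, this proves (A6) at level $j+1$.

At level $L$, the only cube is $[0,N]^p$, and $\lambda_L\ge(\log N)^{-A_1}$ for a constant $A_1$. The substitution $\mathbf y=N\mathbf x$ gives (c). $\square$

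### Proof of Lemma A.3

The layers before $i_*$ pass on the first $p$ coordinates, and all unused components are zero. We use the fact that a bounded Hölder norm remains bounded after composition with a smooth outer function whose derivatives are bounded.

(a) This is the embedding of Schmidt-Hieber (2020, proof of Theorem 3). Layer $i_*$ outputs $\sum_{\mathbf k}(10z_{\mathbf k})^{1/\Lambda}\omega(N\mathbf x-\mathbf k)\in[0,1]$. The coefficients are at most $N^{-\gamma}$, so the $\gamma$-Hölder norm is bounded. Each later layer $j$ applies $y\mapsto y^{\gamma_j\wedge1}$ on $[0,1]$. The output is $10\sum_{\mathbf k}z_{\mathbf k}g_{\mathbf k}$, and we compose the last layer with $y\mapsto\operatorname{arctanh}(y/10)$.

(b) Layer $i_*$ outputs $\delta\Phi\in[-1,1]$. Let $j_0$ be the first later layer with $\gamma_{j_0}\le1$. The layers in between apply the identity. Layer $j_0$ applies
$$
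y\mapsto\Big[\delta\Big\{\frac{2+\cos(y/\delta)}3\Big\}^{1/\Lambda}\Big]^{\gamma_{j_0}}.
$$
The expression in square brackets lies in $[0,1]$ and has Lipschitz constant at most $1/(3\Lambda)$. This layer therefore has bounded $\gamma_{j_0}$-Hölder norm, uniformly in $\delta$.

Each later layer $j$ applies $y\mapsto y^{\gamma_j\wedge1}$, so the output is $\delta^\Lambda(2+\cos\Phi)/3$. Finally, compose the last layer with $y\mapsto\operatorname{arctanh}\{z\delta^{-\Lambda}(3y-2\delta^\Lambda)\}$. For $y\in[0,1]$, the argument of $\operatorname{arctanh}$ has modulus and slope at most $3/10$, so the Hölder norm remains bounded. The resulting function is $\operatorname{arctanh}(z\cos\Phi)$. $\square$
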